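# Locally Optimal and Adaptive Confidence Regions for Level Sets of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small a confidence region for a level set $\{h\ge 0\}\subset[0,1)^d$ can be at each individual function $h$, when coverage is required over a given Hölder–Zygmund ball of smoothness $s$. The data are i.i.d., and $h$ is a density minus a level or a weighted difference of two class densities. Nothing is assumed about the geometry of the contour. Two explicit functionals of $h$ give the smallest expected size, one for nested inner and outer sets and one for balls in the symmetric difference distance. The upper and lower bounds are non-asymptotic. They match at all interior points of the model, up to a term $e^{-n}$ and constant factors in the size and in the sample size. A single nested region attains its bound at every $h$. Balls can be polynomially smaller, and they adapt to additional smoothness. If $s>1$ and the gradient is bounded away from zero near the contour, they attain the minimax estimation rate for smoothness $t\ge s$ if and only if $t\le 2ds/(d+1)$. Under a margin condition with exponent $\gamma\le\min(1,d/t)$ the threshold is $2ds/(d+\gamma s)$.

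*AMS subject classifications.* Primary 62G15, Secondary 62G07, 62C20.

*Keywords and phrases.* Level sets, honest confidence regions, adaptation, local optimality, margin condition.

## 1 Introduction

Let $h$ be an unknown continuous function on $D=[0,1)^d$, and put

$$C=\{x\in D:h(x)\ge0\},\qquad C^-=\{x\in D:h(x)>0\}.$$

The choice $h=f-\lambda$ gives a level set of a density $f$. The choice $h=pf_+-(1-p)f_-$ gives the Bayes classifier for two class densities. Mammen and Polonik (2013) constructed inner and outer confidence sets for $C$ with a prescribed asymptotic coverage, and left the question of optimality open. That question is the subject of this paper.

Fix $0<\alpha<1/2$, a model $\mathcal P$ in which $h$ has smoothness $s$, and a probability measure $\nu$ on $D$, for instance Lebesgue measure. A *nested region* is a pair of random sets $\widehat C_\ell\subset\widehat C_u$, and its size is $\nu(\widehat C_u\setminus\widehat C_\ell)$. It is *honest* if

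$$P\big[\widehat C_\ell\subset C^-\text{ and }C\subset\widehat C_u\big]\ge1-\alpha\quad\text{for all }P\in\mathcal P.\tag{1.1}$$

A *ball* consists of a random set $\widehat C$ and a random radius $\widehat R\ge0$, and its size is $\widehat R$. It is *honest* if

$$P\big[\nu(\widehat C\triangle C)\le\widehat R\big]\ge1-\alpha\quad\text{for all }P\in\mathcal P.\tag{1.2}$$

We ask how small the expected size of an honest procedure can be at one given $P$. A worst case over $\mathcal P$ would be uninformative, because the answer depends on how $h$ approaches zero. We allow critical points, flat parts and fractal contours.

The two requirements lead to different answers. Under (1.1), one procedure is optimal at all functions at once. Under (1.2), an honest procedure may be wrong at any particular point, provided that it bounds the total mass of its errors. It can do so by pooling evidence along the contour, and the gain depends on how spread out the contour is.

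Section 2 gives both answers in terms of two functionals $\tau_n(h)$ and $\rho_n(h)$. The bounds match at interior points of the model, up to a term $e^{-n}$ and constant factors in the size and in $n$. Section 3 evaluates them for Lebesgue measure. Under the gradient condition of Mammen and Polonik, with $s>1$, the optimal radius over functions of smoothness $t\ge s$ is of order

$$n^{-t/(2t+d)}+n^{-2s/(4s+d+1)}.$$

Hence adaptation is possible exactly for $t\le2ds/(d+1)$. For $d\ge2$, nested regions remain of size $(\log n/n)^{s/(2s+d)}$ however large $t$ is. Section 4 contains further examples, and Section 5 the proofs for Section 2.

Rates for estimating level sets are well understood (Polonik, 1995, Tsybakov, 1997, Mammen and Tsybakov, 1999, Rigollet and Vert, 2009). Mason and Polonik (2009) proved a central limit theorem for the symmetric difference. Confidence regions with asymptotic coverage were developed further by Chen et al. (2017), Sommerfeld et al. (2018) and Qiao and Polonik (2019). Closest to our treatment of (1.1) is the work of Reeve et al. (2023). They construct inner sets with finite sample guarantees in Hölder regression and study their worst-case regret.

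For the function itself, honest pointwise intervals do not adapt to smoothness (Low, 1997), whereas $L^2$ balls adapt for $t\le2s$ (Juditsky and Lambert-Lacroix, 2003, Robins and van der Vaart, 2006, Bull and Nickl, 2013). Cai et al. (2014) obtain adaptive bands by giving up coverage on a small set. The benchmark of the best honest procedure at each single function is taken from Cai et al. (2013). To our knowledge, neither this benchmark nor the range of adaptation has been determined for level sets before.

## 2 Construction of confidence regions and bounds for their size

For $s>0$ let

$$\|h\|_s=\sup_D|h|+\sup_Q\ \ell_Q^{-s}\inf_p\sup_Q|h-p|,$$

where $Q$ runs over all cubes in $D$, $\ell_Q$ is the side length, and $p$ runs over the polynomials of degree at most $\lfloor s\rfloor$. This norm is equivalent to the Hölder norm for non-integer $s$ and to the Zygmund norm for integer $s$. For $s<t$ it is bounded by a multiple of $\|h\|_t$ (see Krantz, 1983).

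We observe $n\ge6$ i.i.d. pairs $(X_i,Y_i)$ in one of two settings.

**(D)** $X_i$ has density $f$ on $D$, $Y_i=1$, and $h=f-\lambda$ for a given $\lambda>0$.

**(C)** $X_i$ has density $\varphi\le M$ on $D$, $Y_i\in\{-1,1\}$, and the joint density is $(\varphi(x)+yh(x))/2$. Here we put $\lambda=0$.

The model $\mathcal P$ consists of all such laws with $\|h\|_s\le L$, where $s$, $L$ and $M\ge1$ are known. In (D) we put $M=\lambda+L$. In both settings $E[Y\phi(X)]=\int\phi\,(h+\lambda)$ for bounded $\phi$.

Fix $L_0<L$, and fix $\lambda_0>0$, with $\lambda_0=\lambda$ in (D). A law in $\mathcal P$ is *interior* if $\|h\|_s\le L_0$ and, in (C), $\varphi\ge\lambda_0$. The letters $K$ and $c$ denote positive constants that depend only on $d,s,L,M,L_0,\lambda_0,\alpha$ unless stated otherwise. In particular they do not depend on $n$, $h$ or $\nu$. Random sets are assumed to be jointly measurable in the data and in $x$.

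### 2.1 Two measures of difficulty

Let $\mathcal D_j$, $j\ge0$, be the family of half-open dyadic cubes of side $\ell_j=2^{-j}$. Put

$$a_j=n\ell_j^{2s+d},\qquad S_j=\{x:L\ell_{j+1}^s<|h(x)|\le L\ell_j^s\},\qquad V_j=\nu(S_j).$$

For $Q\in\mathcal D_j$ write $a_Q=a_j$ and $v_Q=\nu(Q\cap S_j)$. A smooth bump of width proportional to $\ell_j$ can change the sign of $h$ on $Q\cap S_j$. The mass at stake is $v_Q$, and $a_Q$ is the order of the squared signal-to-noise ratio of the bump. Define

$$\tau_n(h)=\nu(h=0)+\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\min\big\{v_Q,\ V_je^{-a_j}\big\},\tag{2.1}$$

and let $\rho_n(h)$ be the unique $r>0$ with

$$\frac{\nu(h=0)}{r}+\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\min\Big\{\frac{v_Q}{r},\ \frac{v_Q^2}{r^2\sinh^2a_Q}\Big\}=1.\tag{2.2}$$

Both quantities are defined for real $n>0$ and are non-increasing in $n$.

Our constructions use piecewise polynomial estimators. Let $(e_{Q\mu})_\mu$ be an orthonormal basis of the polynomials of degree at most $\lfloor2s\rfloor$ on $Q$, extended by zero. By scaling, $\sum_\mu e_{Q\mu}^2\le K_0\ell_Q^{-d}$ for a constant $K_0$. Let $\Pi_Q$ be the orthogonal projection onto their span, and let $\Pi_j=\sum_{Q\in\mathcal D_j}\Pi_Q$. The kernel of $\Pi_Q$ is bounded by $K_0\ell_Q^{-d}$, so

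$$|\Pi_jh-h|\le u_j:=(1+K_0)L\ell_j^s.\tag{2.3}$$

Take three disjoint parts of the sample, each of size $m=\lfloor n/3\rfloor$. From part $l$ compute

$$\widehat h_j^{(l)}=\sum_{Q\in\mathcal D_j}\sum_\mu\Big(\frac1m\sum_iY_ie_{Q\mu}(X_i)\Big)e_{Q\mu}-\lambda .$$

Its mean is $\Pi_jh$. Each $Y_ie_{Q\mu}(X_i)$ has variance at most $M$ and modulus at most $(K_0\ell_j^{-d})^{1/2}$. Bernstein's inequality for deviations $cu_j\ell_j^{d/2}$ of the coefficients therefore gives constants $K_1,c_0$ with

$$P\Big[\sup_Q|\widehat h_j^{(l)}-h|>2u_j\Big]\le K_1e^{-c_0a_j},\qquad Q\in\mathcal D_j.\tag{2.4}$$

### 2.2 Nested regions

Let $J=\{j:a_j\ge a^*\}$, with a constant $a^*$ specified in Section 5.1. Let $\widehat j(x)$ be the smallest $j\in J$ with $|\widehat h_j^{(1)}(x)|\ge7u_j$, and $\widehat j(x)=\infty$ if there is none.

For each $j\in J$ select the $\lfloor e^{c_0a_j/2}\rfloor$ cubes $Q\in\mathcal D_j$ with the largest values of $\nu(Q\cap\{\widehat j=j\})$, or all cubes if there are fewer. If $\widehat j(x)=j$ and $x$ lies in a selected cube of $\mathcal D_j$, declare $x$ positive when $\widehat h_j^{(2)}(x)>2u_j$ and negative when $\widehat h_j^{(2)}(x)<-2u_j$. Let $\widehat C_\ell$ be the set of positive points and $\widehat C_u$ the complement of the set of negative points.

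**Theorem 2.1** *(a) This nested region is honest, and for every $P\in\mathcal P$,*

$$E\,\nu(\widehat C_u\setminus\widehat C_\ell)\le K\tau_{n/K}(h).$$

*(b) Every honest nested region satisfies, at every interior $P$,*

$$E\,\nu(\widehat C_u\setminus\widehat C_\ell)\ge K^{-1}\big(\tau_{Kn}(h)-e^{-n}\big).$$

Thus, given a constant multiple of the observations, one region competes at each interior $P$ with the best honest region designed for that $P$.

### 2.3 Balls

The ball is built around an arbitrary pilot estimator $g:D\to[-L,L]$ computed from part 1, and a number $\epsilon>0$. Its center is $\widehat C=\{g\ge0\}$.

*Step 1: resolution.* If $|g(x)|>\epsilon$, let $k=k(x)$ be the smallest integer with $8u_k\le|g(x)|$. Then $k\ge1$ and $|g(x)|<2^{s+3}u_k$. Call $x$ *usable* if $|g(x)|>\epsilon$ and $|\Pi_kg(x)-g(x)|\le2u_k$. Let $D_0$ be the set of the other points.

*Step 2: screening.* Call a usable $x$ *cleared* if $K_1e^{-c_0a_k}\le\alpha/4$ and $|\widehat h_k^{(2)}(x)-g(x)|\le5u_k$. For $Q\in\mathcal D_j$ put

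$$\widehat v_Q=\nu\{x\in Q:\ x\text{ usable and not cleared},\ k(x)=j\},\qquad w_Q=\frac{K_0\widehat v_Q}{\ell_j^du_j^2}.$$

Only finitely many $\widehat v_Q$ are positive.

*Step 3: choice of cubes.* Among the families $\mathcal B$ of cubes with $\widehat v_Q>0$, choose one that minimizes

$$\sum_{Q\notin\mathcal B}\widehat v_Q+\frac{\sigma}{\alpha},\qquad\text{where }\sigma^2=\sum_{Q\in\mathcal B}\frac{\widehat v_Q^2}{a_Q^2}.$$

Denote the minimum by $\widehat\rho$.

*Step 4: radius.* For $i$ in part 3 let $Z_{iQ\mu}=Y_ie_{Q\mu}(X_i)-\int(g+\lambda)e_{Q\mu}$. With the constant $K_3$ of (5.2) below, put

$$T=\frac1{m(m-1)}\sum_{i\ne i'}\sum_{Q\in\mathcal B}w_Q\sum_\mu Z_{iQ\mu}Z_{i'Q\mu},\qquad\widehat R=\nu(D_0)+(2+16K_3)\widehat\rho+4\max(T,0).$$

Finally, write

$$I_\epsilon(h)=\int\min\{1,\epsilon^2/h^2\}\,d\nu .$$

**Theorem 2.2** *(a) This ball is honest for every pilot $g$ and every $\epsilon>0$. If $P\in\mathcal P$ is such that $\sup_xE|g(x)-h(x)|^4\le B\epsilon^4$, then*

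$$E\widehat R\le K\big(\alpha^{-3/2}\rho_{n/K}(h)+I_\epsilon(h)\big),$$

*where $K$ may depend on $B$ but does not depend on $\alpha$.*

*(b) Every honest ball satisfies $E\widehat R\ge K^{-1}(\rho_{Kn}(h)-e^{-n})$ at every interior $P$.*

For a given interior $P$, take the deterministic pilot $g=h$ and let $\epsilon\downarrow0$. Since $I_\epsilon(h)\to\nu(h=0)\le\rho_{n/K}(h)$, we obtain

$$K^{-1}\big(\rho_{Kn}(h)-e^{-n}\big)\le\inf_{\text{honest balls}}E\widehat R\le K\rho_{n/K}(h).\tag{2.5}$$

For smoother functions this benchmark can be reached without knowing $h$.

**Corollary 2.3** *There is one honest ball with the following property. Suppose that $P\in\mathcal P$, that $\|h\|_{2s}\le B$, and that for some $\gamma<2$*

$$\nu(|h|\le Au)\le BA^\gamma\,\nu(|h|\le u)\quad\text{for all }u>0,\ A\ge1.$$

*Then $E\widehat R\le K\rho_{n/K}(h)$, with $K$ depending also on $B$ and $\gamma$.*

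**Remarks.** (i) Balls can be reported as inner and outer sets. Let $\nu$ be non-atomic and $\eta>0$. Choose a set $U$ with $\nu(U)=\min(1,\widehat R/\eta)$ and put $\widehat C_\ell=\widehat C\setminus U$, $\widehat C_u=\widehat C\cup U$. With probability at least $1-\alpha$,

$$\nu(\widehat C_\ell\setminus C)+\nu(C\setminus\widehat C_u)\le\eta\,\nu(\widehat C_u\setminus\widehat C_\ell).$$

Conversely, such a pair gives a ball of radius $(1+\eta)\nu(\widehat C_u\setminus\widehat C_\ell)$. Tolerating any fixed fraction of misplaced mass thus changes the optimal size from $\tau_n$ to $\rho_n$.

(ii) Estimating the loss of a pilot by a U-statistic is the method of Juditsky and Lambert-Lacroix (2003) and Robins and van der Vaart (2006). Here the loss is not quadratic. It is dominated by a quadratic form whose resolution at $x$ is of order $|g(x)|^{1/s}$. Screening on a separate part of the sample is in the spirit of Wasserman and Roeder (2009).

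(iii) The functional $\rho_n$ interpolates between an $\ell^1$ norm and a weighted $\ell^2$ norm. Related functionals describe the local difficulty of goodness-of-fit testing (Valiant and Valiant, 2017, Blais et al., 2019, Balakrishnan and Wasserman, 2019). Our lower bounds use the mixture method of Ingster and Suslina (2003).

## 3 Rates and the range of adaptation under gradient and margin conditions

In this section $\nu$ is Lebesgue measure and $t\ge s$. Each of the following two cases comes with exponents $\gamma$ and $\kappa$.

**(A) Assumptions on $h$ near the level:**

(*A.i*) $s>1$, and $\|\operatorname{grad}h\|\ge1/B$ on $\{|h|\le1/B\}$. Here $\gamma=\kappa=1$.

(*A.ii*) $\nu(|h|\le u)\le Bu^\gamma$ for all $u>0$, where $0<\gamma\le\min(1,d/t)$. Here $\kappa=s\gamma$.

Fix one of the two cases. Let $\mathcal P_t$ be the set of laws in $\mathcal P$ that satisfy it and have $\|h\|_t\le L$. Constants may now depend also on $t$, $\gamma$ and $B$.

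**Theorem 3.1** *Put*

$$r_n(t)=n^{-t\gamma/(2t+d)}+n^{-2s\gamma/(4s+d+\kappa)}.$$

*(a) There is an honest ball, not depending on $t$, with $\sup_{\mathcal P_t}E\widehat R\le Kr_n(t)$ for each $t$.*

*Now fix $t$, and let $L$, $B$ and $n$ be sufficiently large.*

*(b) Every ball with coverage $1-\alpha$ merely on $\mathcal P_s$ has $\sup_{\mathcal P_t}E\widehat R\ge cr_n(t)$. The first term of $r_n(t)$ is the minimax rate for $E\nu(\widehat C\triangle C)$ over $\mathcal P_t$. Honest balls therefore attain this rate if and only if*

$$t\le t^*:=\frac{2ds}{d+\kappa}.$$

*(c) If $\kappa<d$, the infimum of $\sup_{\mathcal P_t}E\nu(\widehat C_u\setminus\widehat C_\ell)$ over honest nested regions is of order $(\log n/n)^{s\gamma/(2s+d)}$.*

For example, take $d=s=2$ under (*A.i*). Nested regions have size $(\log n/n)^{1/3}$, while balls reach $n^{-4/11}$ as soon as $t\ge8/3$.

**Proof.** *Evaluation of $\rho_n$.* In both cases,

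$$\nu(|h|\le u)\le Ku^\gamma,\qquad V_j\le K\ell_j^{s\gamma},\qquad v_Q\le K\ell_Q^{s\gamma+d-\kappa}.\tag{3.1}$$

Under (*A.ii*) this is immediate. Under (*A.i*) the gradient is uniformly Hölder continuous. So on each cube of side $\ell\le c$ that meets $\{|h|\le1/B\}$, one partial derivative stays bounded away from zero. By Fubini's theorem such a cube meets $\{|h|\le u\}$ in measure at most $Ku\ell^{d-1}$. This gives the last bound in (3.1), and summing over cubes of a fixed side gives the first two.

Let $\ell_*=n^{-2/(4s+d+\kappa)}$. In (2.2), use the first entry of the minimum if $\ell_j\le\ell_*$ and the second otherwise. Since $\sinh a\ge a$, we get

$$\rho_n(h)\le K\sum_{\ell_j\le\ell_*}\ell_j^{s\gamma}+\frac Kn\Big(\sum_{\ell_j>\ell_*}\ell_j^{2s\gamma-(4s+d+\kappa)}\Big)^{1/2}\le Kn^{-2s\gamma/(4s+d+\kappa)}.\tag{3.2}$$

Also $I_\epsilon(h)\le K\epsilon^\gamma$ by (3.1).

*Proof of (a).* Note that $s\le t^*\le2s$ and $t^*/(2t^*+d)=2s/(4s+d+\kappa)$. Put

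$$k_t=\lfloor(\log_2n)/(2t+d)\rfloor,\qquad k^*=k_{t^*},\qquad\epsilon_k=(2^{kd}/n)^{1/2}.$$

For $k^*\le k\le k_s$, form the ball of Section 2.3 with pilot $\widehat h_k^{(1)}$ truncated to $[-L,L]$, with $\epsilon=\epsilon_k$, and with $\alpha$ replaced by $\alpha_k=\alpha/(2(k-k^*+1)^2)$. Report the ball with the smallest radius. It is honest because $\sum\alpha_k\le\alpha$.

For $t\le2s$ and $k=k_t$, the bias of $\widehat h_k^{(1)}$ is at most $(1+K_0)\|h\|_t\ell_k^t\le K\epsilon_k$. Rosenthal's inequality then gives

$$\sup_xE|\widehat h_k^{(1)}(x)-h(x)|^4\le K\epsilon_k^4.\tag{3.3}$$

For $t\le t^*$, Theorem 2.2 and (3.2) yield

$$E\widehat R\le K(k-k^*+1)^3\epsilon_{k^*}^\gamma+K\epsilon_k^\gamma\le K\epsilon_k^\gamma\le Kr_n(t),$$

because $\epsilon_{k^*}=2^{-(k-k^*)d/2}\epsilon_k$. For $t>t^*$ we have $\|h\|_{t^*}\le K$, and the same argument applies with $k=k^*$.

*Test functions for (b) and (c).* In setting (C) take $\varphi\equiv1$. Let $x_0$ be the center of $D$. Fix a function $h^\circ$ such that $h^\circ+\lambda$ is a density bounded away from zero in (D), or $|h^\circ|\le1/2$ in (C), with the following shape.

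- Under (*A.i*), $h^\circ$ is a smooth function of the first coordinate with only simple zeros. Near $x_0$ it equals that coordinate minus $1/2$.
- Under (*A.ii*), $h^\circ$ is radial about $x_0$ and equals $|x-x_0|^{d/\gamma}$ near $x_0$. Elsewhere it is smooth, with only simple zeros in the radial variable.

Fix a smooth $\psi$ supported in the unit ball with $\int\psi=0$, $\psi(0)>1$ and $\min\psi<-1$. By Sard's theorem we may assume that $\pm1$ are regular values of $\psi$. For $q\in\{s,t\}$ and small $\ell$, put $u=\ell^q$ and

$$h_\zeta=h_0+u\sum_{i=1}^N\zeta_i\,\psi\big((\cdot-x_i)/\ell\big),\qquad\zeta\in\{-1,1\}^N .$$

The balls of radius $\ell$ around $x_1,\dots,x_N$ are disjoint, and they and $h_0$ are chosen as follows.

Under (*A.i*), let $h_0=h^\circ$ and place $N\asymp\ell^{1-d}$ centers on its zero hyperplane near $x_0$. The perturbation tends to zero in $C^1$, so (*A.i*) persists.

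Under (*A.ii*), put $z=u^{\gamma/d}\ge\ell$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $h_0=\chi h^\circ+(1-\chi)u$, with $\chi$ evaluated at $|x-x_0|/z$. Restore the integral by adding an $O(uz^d)$ multiple of a fixed bump located where $h^\circ\ne0$. Place $N\asymp(z/\ell)^d$ balls inside $\{|x-x_0|\le z\}$.

In this second case the derivatives of $h_0$ of order $k$ are $O(\max(z,|x-x_0|)^{d/\gamma-k})$. Since $d/\gamma\ge t$, this gives $\|h_0\|_t\le K$. To see it, approximate by zero on cubes whose side exceeds both $z$ and their distance from $x_0$, and by a Taylor polynomial on the other cubes. For $v<u$, the set $\{|h_\zeta|\le v\}$ meets $\{|x-x_0|\le2z\}$ in measure at most $Kz^dv/u\le Kv^\gamma$. For $v\ge u$ we use $z^d\le v^\gamma$. So (*A.ii*) holds for $h_0$ and all $h_\zeta$.

In both cases, for large $L$ and $B$, the function $h_0$ defines a law in $\mathcal P_t$ and each $h_\zeta$ defines a law in $\mathcal P_q$. Inside the $i$th ball, the level sets for $\zeta_i=-1,0,1$ differ pairwise by measure at least $c\ell^{q\gamma}/N$.

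*Proof of (b).* Put $\beta=1/2-\alpha$. First let $q=s$, so that $N\asymp\ell^{\kappa-d}$. By (5.3) below, the $\chi^2$ divergence of the uniform mixture over $\zeta$ from the law under $h_0$ is at most

$$\cosh(Kn\ell^{2s+d})^N-1\le\exp(Kn^2\ell^{4s+d+\kappa})-1.$$

For $\ell=c\ell_*$ the total variation distance is at most $\beta$. Then (5.4) gives $E\widehat R\ge c\ell_*^{s\gamma}$ under $h_0$.

Next let $q=t$ and $\ell=cn^{-1/(2t+d)}$. By (5.3), changing one $\zeta_i$ changes the law of the sample by at most $\beta$ in total variation. We follow Assouad's argument. Estimate $\zeta_i$ by the sign whose level set is closer to $\widehat C$ in the $i$th ball. Under the uniform prior, the fraction of wrong signs has mean at least $(1-\beta)/2$. So it exceeds $\beta/4$ with probability at least $\alpha+\beta/4$, and in that event $\nu(\widehat C\triangle C)\ge c\ell^{t\gamma}$.

This proves the lower bound for estimation. By coverage it also shows that $\widehat R\ge c\ell^{t\gamma}$ with probability at least $\beta/4$. For the upper bound on estimation, (3.3) holds for any $t$ if polynomials of degree $\lfloor t\rfloor$ are used. By Chebyshev's inequality the plug-in set then has risk at most $KI_{\epsilon_k}(h)\le K\epsilon_k^\gamma$.

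*Proof of (c).* Let $K'$ be large. In $\tau_{n/K}(h)$, the levels with $a_j\le K'\log n$ contribute $O((\log n/n)^{s\gamma/(2s+d)})$ by (3.1). The other levels have at most $n$ cubes each and contribute at most $n^{1-K'/K}$ in total. Theorem 2.1(a) gives the upper bound.

The function $h^\circ$ defines an interior law in $\mathcal P_t$, and it has $V_j\ge c\ell_j^{s\gamma}$ for large $j$. So $v_Q/V_j\le K\ell_j^{d-\kappa}$ by (3.1). Take the smallest $j$ with $a_j\le c'\log n$, for small $c'$. Then $v_Q\le V_je^{-Ka_j}$ for all $Q\in\mathcal D_j$, and hence $\tau_{Kn}(h^\circ)\ge V_j$. Theorem 2.1(b) completes the proof. □

## 4 Further examples and outlook

The results of Section 2 also cover singular levels. Flat parts contribute $\nu(h=0)$ to both functionals. For a less obvious case, let $d=2$, $s\ge2$, and let $\nu$ be Lebesgue measure. Suppose that $h$ is smooth and has a non-degenerate local extremum of height zero in the interior of $D$. A part of $S_j$ of area at least $c\ell_j^s$ then lies in a bounded number of cubes of $\mathcal D_j$, with constants now depending on $h$. Taking $a_j\asymp1$ in (2.2) gives $\rho_n(h)\ge cn^{-s/(2s+2)}$. One such point therefore removes the whole gain from additional smoothness.

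The measure $\nu$ may also be singular. It could be concentrated on a surface or on finitely many sites, or describe a known population to which a classifier will be applied.

Several questions remain open. Our constants are not sharp. Our coverage is conservative, whereas the bootstrap region of Mammen and Polonik aims at the exact asymptotic level. The loss $\int_{\widehat C\triangle C}|h|$, which is the excess risk in classification, would need a different functional.

## 5 Appendix

Fix an integer $k_0\ge1$ with $16u_{i+k_0}\le L\ell_{i+1}^s$ for all $i$, and put $c_1=c_02^{-k_0(2s+d)}/4$. Then

$$4c_1a_i\le c_0a_j\quad\text{whenever }j\le i+k_0.\tag{5.1}$$

We also use repeatedly that $a_j\ge2a_{j+1}$.

### 5.1 Proof of Theorem 2.1(a)

Choose $a^*\ge1$ so large that $\sum_{k\ge0}K_1\exp(-c_02^ka^*/2)\le\alpha$ and $k_02^{k_0d}\le e^{c_0a^*/4}$.

*Coverage.* Condition on part 1. By (2.4), outside an event of probability at most $\sum_{j\in J}K_1e^{-c_0a_j/2}\le\alpha$, we have $|\widehat h_j^{(2)}-h|\le2u_j$ on every selected cube of every level $j$. Then $h>0$ at all positive points and $h<0$ at all negative points.

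*Size.* Call $x\in S_i$ *good* if $i+k_0\in J$ and $|\widehat h_j^{(l)}(x)-h(x)|\le2u_j$ for $l=1,2$ and all $j\le i+k_0$. All other points, including the zeros of $h$, are *bad*. A point of $S_i$ is bad with probability at most $Ke^{-c_1a_i}$. This follows from (2.4) and (5.1) if $i+k_0\in J$, and otherwise it holds because $a_i$ is bounded. Since $V_ie^{-c_1a_i}\le\sum_{Q\in\mathcal D_i}\min\{v_Q,V_ie^{-c_1a_i}\}$, we obtain

$$E\nu(\text{bad})\le K\tau_{c_1n}(h).$$

Let $x\in S_i$ be good. Then $|\widehat h^{(1)}_{i+k_0}(x)|\ge7u_{i+k_0}$, so $j=\widehat j(x)\le i+k_0$. It follows that $|h(x)|\ge5u_j$. This implies $j>i$ and $|\widehat h_j^{(2)}(x)|\ge3u_j$. So $x$ is decided whenever its cube in $\mathcal D_j$ is selected.

Call $Q\in\mathcal D_i$ *heavy* if $v_Q>V_ie^{-c_1a_i}$, and *light* otherwise. There are at most $e^{c_1a_i}$ heavy cubes in $\mathcal D_i$. For $j\in J$, let $\mathcal H_j$ consist of the cubes of $\mathcal D_j$ that lie in a heavy cube of some level $i\in[j-k_0,j-1]$. By (5.1),

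$$\#\mathcal H_j\le k_02^{k_0d}e^{c_0a_j/4}\le e^{c_0a_j/2}.$$

Hence the selected cubes cover at least as much of $\{\widehat j=j\}$ as $\mathcal H_j$ does. A good point of $\{\widehat j=j\}$ that is not covered by $\mathcal H_j$ lies in $Q\cap S_i$ for a light $Q\in\mathcal D_i$. The sets $\{\widehat j=j\}$ are disjoint, so

$$\nu(\widehat C_u\setminus\widehat C_\ell)\le2\nu(\text{bad})+\sum_{Q\text{ light}}v_Q\le2\nu(\text{bad})+\tau_{c_1n}(h).\qquad\square$$

### 5.2 Proofs of Theorem 2.2(a) and Corollary 2.3

**Lemma 5.1** *Fix $\Lambda\ge1$. Write $Q\sim Q'$ if the concentric $\Lambda$-fold dilates of $Q$ and $Q'$ intersect. For all $y_Q\ge0$,*

$$\sum_{j,j'}2^{-d|j-j'|}\sum_{Q\in\mathcal D_j,\ Q'\in\mathcal D_{j'},\ Q\sim Q'}y_Qy_{Q'}\le K_\Lambda\sum_Qy_Q^2 .$$

**Proof.** Let $j\le j'$. Each $Q'$ is related to $O(1)$ cubes $Q$, and each $Q$ to $O(2^{d(j'-j)})$ cubes $Q'$. Put $b_j^2=\sum_{Q\in\mathcal D_j}y_Q^2$. By the Cauchy–Schwarz inequality the inner sum is $O(2^{d(j'-j)/2}b_jb_{j'})$. Now use $2b_jb_{j'}\le b_j^2+b_{j'}^2$ and sum the geometric series. □

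*The U-statistic.* Condition on parts 1 and 2. Put

$$\Delta=h-g,\qquad H=\sum_{Q\in\mathcal B}w_Q\Pi_Q,\qquad\Theta=\langle H\Delta,\Delta\rangle .$$

For $Q'\subset Q$ we have $\operatorname{tr}(\Pi_Q\Pi_{Q'})\le\int_{Q'}\sum_\mu e_{Q\mu}^2\le K_0(\ell_{Q'}/\ell_Q)^d$. For disjoint cubes the trace vanishes. Since $w_Q$ is a constant multiple of $n\widehat v_Q/a_Q$, Lemma 5.1 bounds the Hilbert–Schmidt norm by $\|H\|_{HS}\le Kn\sigma$.

Diagonalize $H=\sum_r\eta_r\phi_r\otimes\phi_r$ with orthonormal $\phi_r$. Then $T$ is the average of $Z_i\cdot Z_{i'}$ over $i\ne i'$, where $Z_i$ has coordinates $\sqrt{\eta_r}\,(Y_i\phi_r(X_i)-\int(g+\lambda)\phi_r)$. The mean $\bar z$ of $Z_i$ satisfies $|\bar z|^2=\Theta$, and its covariance matrix satisfies $0\preceq\Gamma\preceq M\operatorname{diag}(\eta_r)$. Hence $ET=\Theta$ and

$$\operatorname{Var}T=\frac{4\,\bar z^\top\Gamma\bar z}{m}+\frac{2\operatorname{tr}\Gamma^2}{m(m-1)}\le K_3(\sigma\Theta+\sigma^2),\tag{5.2}$$

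with a constant $K_3\ge1$ that does not depend on $\alpha$.

*Coverage.* Let $F$ be the set of usable points of $\widehat C\triangle C$, and let $F'$ be its uncleared part. For $x\in F$ and $k=k(x)$ we have $|\Delta(x)|\ge|g(x)|\ge8u_k$. So $x$ can be cleared only if $|\widehat h_k^{(2)}(x)-h(x)|\ge3u_k$. By (2.4) and Step 2, given part 1 it is cleared with probability at most $\alpha/4$. Markov's inequality shows that $\nu(F)\le2\nu(F')$ with probability at least $1-\alpha/2$.

Let $x\in F$ lie in $Q\in\mathcal D_k$, where $k=k(x)$. By (2.3) and usability, $|\Pi_k\Delta(x)|\ge5u_k$. Hence $K_0\ell_k^{-d}\|\Pi_Q\Delta\|_2^2\ge u_k^2$, that is, $w_Q\|\Pi_Q\Delta\|_2^2\ge\widehat v_Q$. It follows that

$$\nu(F')\le\sum_{Q\notin\mathcal B}\widehat v_Q+\Theta\le\widehat\rho+\Theta .$$

If $\sigma=0$, then $T=\Theta=0$. Otherwise put $z=4K_3/\alpha$. By (5.2) and Chebyshev's inequality,

$$P[T<\Theta/2-z\sigma]\le\frac{K_3(\sigma\Theta+\sigma^2)}{(\Theta/2+z\sigma)^2}\le\frac{2K_3}z=\frac\alpha2 .$$

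Since $z\sigma\le4K_3\widehat\rho$, with probability at least $1-\alpha$ we have

$$\nu(\widehat C\triangle C)\le\nu(D_0)+2\widehat\rho+2\Theta\le\widehat R .$$

*Size.* By (5.2) and $\sigma\le\widehat\rho$, we have $E\widehat R\le K\,E[\nu(D_0)+\Theta+\widehat\rho]$. We bound the three terms in turn.

In this proof call $x\in S_i$ *good* if $|h(x)|>2\epsilon$ and if $|\Delta(x)|$ and all $|\Pi_j\Delta(x)|$, $i<j\le i+k_0$, are at most $2^{-s-5}|h(x)|$. Minkowski's inequality gives $E|\Pi_j\Delta(x)|^2\le K\epsilon^2$. By Chebyshev's inequality,

$$E\nu(\text{not good})\le KI_\epsilon(h).$$

At a good point $|h|/2\le|g|\le2|h|$, so $|g|>\epsilon$ and $i<k(x)\le i+k_0$. Moreover $|\Delta(x)|$ and $|\Pi_k\Delta(x)|$ are at most $u_k/2$. By (2.3), good points are usable. Thus $E\nu(D_0)\le KI_\epsilon(h)$.

Next let $A_j(x)$ be the average of $\Delta^2$ over the cube of $\mathcal D_j$ that contains $x$. Then $EA_j(x)^2\le B\epsilon^4$ and

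$$\Theta\le K_0\int_{|g|>\epsilon}u_{k(x)}^{-2}A_{k(x)}(x)\,d\nu(x).$$

By the Cauchy–Schwarz inequality,

$$E\Theta\le K\int\sum_{j:\ 2^{s+3}u_j>\epsilon}\frac{\epsilon^2}{u_j^2}\,P[k(x)=j]^{1/2}\,d\nu(x).$$

The terms with $2^{s+3}u_j\ge|h(x)|/2$ sum to at most $K\min\{1,\epsilon^2/h(x)^2\}$. For the other terms, $k(x)=j$ forces $|\Delta(x)|>|h(x)|/2$, so that $P[k(x)=j]^{1/2}\le K\min\{1,\epsilon^2/h(x)^2\}$. The factors $\epsilon^2/u_j^2$ have a bounded sum. Hence $E\Theta\le KI_\epsilon(h)$.

It remains to bound $\widehat\rho$. Let $r=\rho_{c_1n}(h)$ and $\mathcal A=\{Q:v_Q\ge r\sinh^2(c_1a_Q)\}$. By (2.2),

$$\nu(h=0)+\sum_{Q\in\mathcal A}v_Q\le r,\qquad\sum_{Q\notin\mathcal A}\frac{v_Q^2}{\sinh^2(c_1a_Q)}\le r^2.$$

For $Q\in\mathcal D_i\setminus\mathcal A$ let $F_Q$ be the set of good uncleared points of $Q\cap S_i$. Write $\widehat v_Q=v_Q'+v_Q''$, where $v''_Q$ is the contribution of the points in the union of these sets. Then $\sum v'_Q\le\nu(\text{not good})+r$. The competitor $\mathcal B=\{Q:v_Q''>v_Q'\}$ in Step 3 gives

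$$\widehat\rho\le2\sum_Qv_Q'+\frac2\alpha\Big(\sum_Q\frac{(v_Q'')^2}{a_Q^2}\Big)^{1/2}.$$

Each $F_Q$ contributes only to subcubes of $Q$ at most $k_0$ generations below it. Each cube therefore receives contributions from at most $k_0$ ancestors, and

$$\sum_Q\frac{(v_Q'')^2}{a_Q^2}\le K\sum_{Q\notin\mathcal A}\frac{\nu(F_Q)^2}{a_Q^2}.$$

A good point stays uncleared only if $K_1e^{-c_0a_k}>\alpha/4$ or $|\widehat h^{(2)}_k(x)-h(x)|>2u_k$. Given part 1, this has probability at most $4K_1\alpha^{-1}e^{-c_0a_k}$. By (5.1),

$$E\nu(F_Q)^2\le v_Q\,E\nu(F_Q)\le K\alpha^{-1}v_Q^2e^{-2c_1a_Q}.$$

Since $\sinh y\le ye^y$, we conclude that $E\sum_Q(v''_Q/a_Q)^2\le Kr^2/\alpha$. Thus $E\widehat\rho\le K(I_\epsilon(h)+\alpha^{-3/2}r)$. □

**Proof of Corollary 2.3.** Take $\epsilon=n^{-2s/(4s+d)}$ and the truncated pilot of (3.3) with $t=2s$. Splitting into dyadic ranges of $|h|$, the growth condition gives $I_\epsilon(h)\le K\nu(|h|\le\epsilon)$. The set $\{0<|h|\le\epsilon\}$ meets only shells $S_j$ with $\ell_j\le Kn^{-2/(4s+d)}$. Over all cubes of these levels, $\sum\sinh^2(c_1a_Q)\le K\sum_jn^2\ell_j^{4s+d}\le K$. The two inequalities for $\mathcal A$ above and the Cauchy–Schwarz inequality give $\nu(|h|\le\epsilon)\le K\rho_{c_1n}(h)$. Now apply Theorem 2.2(a). □

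### 5.3 Perturbations

Let $h_0,h_1,h_2$ belong to laws of the model, with the same $\varphi$ in (C). Suppose that $h_1$ and $h_2$ differ from $h_0$ only where $|h_0|\le\lambda_0/2$. Let $W_1,W_2$ be the likelihood ratios of the sample with respect to $h_0$. Direct computation gives

$$E_0W_1W_2=\Big(1+\int(h_1-h_0)(h_2-h_0)\omega\Big)^n\le\exp\Big(n\int(h_1-h_0)(h_2-h_0)\omega\Big).\tag{5.3}$$

Here $\omega=1/(\lambda+h_0)$ in (D) and $\omega=\varphi/(\varphi^2-h_0^2)$ in (C). In both settings $0<\omega\le2/\lambda_0$ where $|h_0|\le\lambda_0/2$, provided that $\varphi\ge\lambda_0$ in (C). Recall that the total variation distance is at most $\frac12\sqrt{\chi^2}$.

Put $\beta=1/2-\alpha$. Let a law $P'$ have level set $C'$. Let $\bar P$ be a mixture of sample laws whose level sets all satisfy $\nu(C\triangle C')\ge r$, and suppose that $\bar P$ is within total variation distance $\beta$ of the sample law under $P'$. If a ball has coverage $1-\alpha$ under all these laws, then

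$$P'[\widehat R\ge r/2]\ge\beta.\tag{5.4}$$

Indeed, the event $\{\nu(\widehat C\triangle C')\le\widehat R<r/2\}$ has $\bar P$-probability at most $\alpha$. So $P'[\widehat R<r/2]\le2\alpha+\beta=1-\beta$.

From now on fix an interior law $P_0$ with function $h_0$, to which $S_j$ and $v_Q$ refer. Let $\Lambda\ge4$ be an integer and let $j_1$ satisfy $\Lambda\ell_{j_1}\le1$. For $Q\in\mathcal D_j$, $j\ge j_1$, there is a smooth $\psi_Q$ supported in the open $\Lambda$-fold dilate of $Q$ with

$$\psi_Q=2L\ell_j^s\text{ on }Q,\qquad\int_D\psi_Q=0,\qquad|\partial^\mu\psi_Q|\le K\ell_j^s(\Lambda\ell_j)^{-|\mu|}\quad(|\mu|\le\lfloor s\rfloor+1),$$

where this $K$ does not depend on $\Lambda$. To construct it, take a plateau function of width $\Lambda\ell_j/2$ centered at $Q$. Then subtract a multiple of a bump of width $\Lambda\ell_j/4$, placed in a corner of the dilate that points towards the center of $D$.

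Call a finite family of cubes *sparse* if:

- all its levels are at least $j_1$;
- each member $Q$ meets $\{|h_0|\le L\ell_Q^s\}$;
- members of the same level have disjoint open dilates.

The last property holds within each of the $\Lambda^d$ residue classes of $\mathcal D_j$ modulo $\Lambda$.

Let $\Psi=\sum\zeta_Q\psi_Q$ be a sum over a sparse family with $|\zeta_Q|\le1$. On a cube of side $z$, approximate the levels with $\Lambda\ell_j\le z$ by zero and the others by their Taylor polynomials. The error is at most

$$K\sum_j\ell_j^s\min\big\{1,(z/\Lambda\ell_j)^{\lfloor s\rfloor+1}\big\}\le K(z/\Lambda)^s.$$

Also $|\Psi|\le K\ell_{j_1}^s\le K\Lambda^{-s}$. We fix $\Lambda$ so large that $\|\Psi\|_s\le L-L_0$. Using the uniform Hölder continuity of $h_0$, we then fix $j_1$ so large that $|h_0|+|\Psi|\le\lambda_0/2$ on all supports.

Every $h_0+\Psi$ now defines a law in $\mathcal P$, and (5.3) applies to any three of these laws. Fix $K_2\ge1$ with $(2n/\lambda_0)\int_D\psi_Q^2\le K_2a_Q$.

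### 5.4 Proof of Theorem 2.1(b)

Let $U=\widehat C_u\setminus\widehat C_\ell$ and $q(x)=P_0[x\in U]$. On the coverage event, $U$ contains every zero of the true function. In particular $q\ge1/2$ on $\{h_0=0\}$.

Fix $j\ge j_1$ and put $b=e^{K_2a_j}$. For $x\in Q\cap S_j$, $Q\in\mathcal D_j$, choose $\theta(x)\in[-1,1]$ so that $h_0+\theta(x)\psi_Q$ vanishes at $x$. Under the corresponding law, $x\in U$ with probability at least $1/2$. The Cauchy–Schwarz inequality and (5.3) give

$$q(x)\ge1/(4b)\quad\text{on }S_j.\tag{5.5}$$

Call $Q\in\mathcal D_j$ *easy* if $q(x_Q)\le1/64$ for some $x_Q\in Q\cap S_j$. We claim that there are at most $Kb^4$ easy cubes.

Otherwise there is a sparse family of $N\ge N_0b^4$ easy cubes, where the constant $N_0$ can be taken as large as we wish. Let $\xi_Q$ be independent Bernoulli variables with mean $\pi=N^{-3/4}$. Let $\bar P$ be the mixture of the sample laws under $h_0+\sum\xi_Q\theta(x_Q)\psi_Q$. By (5.3), its $\chi^2$ divergence from the sample law under $P_0$ is at most $(1+\pi^2b)^N-1$. For large $N_0$ the total variation distance is therefore at most $1/8$.

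The supports are disjoint, so the likelihood ratio equals $\prod_QW_Q^{\xi_Q}$, where $W_Q$ belongs to the single perturbation at $Q$. Given the data, the $\xi_Q$ are therefore independent, and $\xi_Q=0$ has posterior probability at most $(1+\pi W_Q)^{-1}$.

Reversing the roles of the laws in (5.3) gives $E_0W_Q^{-1}\le b$. So $P_0[W_Q<1/(64b)]\le1/64$. By Markov's inequality, with $P_0$-probability at least $7/8$ there are at least $N/2$ cubes with $x_Q\notin U$ and $W_Q\ge1/(64b)$. This event has $\bar P$-probability at least $3/4$. Coverage requires $\xi_Q=0$ for all these cubes. On this event its posterior probability is at most

$$\big(1+\pi/(64b)\big)^{-N/2}\le\exp\big(-N_0^{1/4}/256\big)\le1/4 .$$

The average coverage is then at most $1/2$, which contradicts (1.1). This proves the claim.

By the claim and (5.5),

$$\sum_{Q\in\mathcal D_j}\min\{v_Q,V_jb^{-5}\}\le\sum_{Q\text{ not easy}}v_Q+KV_j/b\le K\int_{S_j}q\,d\nu .$$

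Sum this over $j\ge j_1$ and add the zero set. For large $K$, the finitely many cubes of level $j<j_1$ contribute at most $e^{-n}$ to $\tau_{Kn}(h_0)$. Since $\int q\,d\nu=E_0\nu(U)$, the assertion follows. □

### 5.5 Proof of Theorem 2.2(b)

Fix an honest ball. Consider a sparse family, probabilities $\pi_Q$, and disjoint sets $B_Q\subset Q\cap\{|h_0|\le L\ell_Q^s\}$. Let $\zeta_Q\in\{0,\pm1\}$ be independent and symmetric, with $P[\zeta_Q\ne0]=\pi_Q$. Let $\zeta'$ be an independent copy of $\zeta$, and put

$$G_{QQ'}=n\int\psi_Q\psi_{Q'}\omega,\qquad Z=\zeta^\top G\zeta',\qquad\eta=(\beta/28)^4.$$

**Lemma 5.2** *If $Ee^{2Z}\le1+\eta$, then*

$$E_0\widehat R\ge c\,\exp\big(-2K_2\max_Qa_Q\big)\sum_Q\pi_Q\nu(B_Q).$$

**Proof.** Let $r=\sum\pi_Q\nu(B_Q)$. We may assume $r>0$.

Suppose first that $\nu(B_Q)>r$ for some $Q$. Along the path $h_0+\theta\psi_Q$, $-1\le\theta\le1$, the whole of $B_Q$ enters the level set. Divide the path into $N=\lceil K\sqrt{a_Q}\rceil$ equal steps, so that by (5.3) consecutive sample laws are within total variation distance $\beta$. In one step the level set changes by measure at least $r/N$. By (5.4), $\widehat R\ge r/(2N)$ has probability at least $\beta$ for some $\theta$. By the Cauchy–Schwarz inequality and (5.3), this event has $P_0$-probability at least $\beta^2e^{-K_2a_Q}$. The assertion follows because $N\le Ke^{K_2a_Q}$.

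Now suppose that $\nu(B_Q)\le r$ for all $Q$. The variable $S=\sum|\zeta_Q|\nu(B_Q)$ has mean $r$ and variance at most $r^2$. The Paley–Zygmund inequality gives $P[S\ge r/2]\ge1/8$.

Let $C_\zeta$ be the level set of $h_0+\sum\zeta_Q\psi_Q$, and let $C_0$ be that of $h_0$. Condition on all $|\zeta_Q|$, and let $x\in B_Q$ with $\zeta_Q\ne0$. We have $\psi_Q(x)>|h_0(x)|$, and the sum of the other perturbations at $x$ is symmetric and independent of $\zeta_Q$. So $x\in C_\zeta\triangle C_0$ with probability at least $1/4$. The measure of these switched points is at most $S$ and has conditional mean at least $S/4$. It is therefore at least $S/8$ with conditional probability at least $1/7$. Hence

$$P[\nu(C_\zeta\triangle C_0)\ge r/16]\ge1/56.$$

Condition the prior on this event. By (5.3) and $Ee^Z\ge1$, the resulting mixture has

$$\chi^2\le56^2E|e^Z-1|\le56^2(Ee^{2Z}-1)^{1/2}\le4\beta^2.$$

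Now (5.4) gives $E_0\widehat R\ge\beta r/32$. □

The next lemma allows many scales to be perturbed at once. Its moment bound is a form of the sparse Hanson–Wright inequality of Zhou (2019).

**Lemma 5.3** *Let $\delta=1/(8K_2)$. There is a constant $c_2>0$ such that $Ee^{2Z}\le1+\eta$ whenever $\max_Qa_Q\le\delta$ and $\sum_Q\pi_Q^2a_Q^2\le c_2$.*

**Proof.** Bumps of one level are orthogonal. The triangle inequality over levels therefore bounds the operator norm by $\|G\|\le K_2\sum_{j:a_j\le\delta}a_j\le1/4$. Put $A=2G$.

Let $A_0$ be a submatrix of $A$. Let $\varepsilon,\varepsilon'$ be vectors of random signs and $g$ a standard normal vector, all independent. Then

$$Ee^{\varepsilon^\top A_0\varepsilon'}\le Ee^{|A_0\varepsilon'|^2/2}=Ee^{g^\top A_0\varepsilon'}\le Ee^{|A_0^\top g|^2/2}=\det(I-A_0A_0^\top)^{-1/2}\le e^{\|A_0\|_{HS}^2}.$$

Apply this conditionally on all $|\zeta_Q|$ and $|\zeta'_Q|$. Then integrate out $|\zeta|$ and $|\zeta'|$ in turn, using $e^y-1\le2y$ for $0\le y\le1$. This is allowed because the rows and columns of $A$ have squared norm at most $1/4$. We obtain

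$$Ee^{2Z}\le E\exp\Big(\sum|\zeta_Q||\zeta'_{Q'}|A_{QQ'}^2\Big)\le\exp\Big(4\sum\pi_Q\pi_{Q'}A_{QQ'}^2\Big).$$

For cubes of levels $j$ and $j'$ we have $A_{QQ'}^2\le Ka_Qa_{Q'}2^{-d|j-j'|}$, and $A_{QQ'}=0$ unless $Q\sim Q'$. By Lemma 5.1 the last exponent is at most $K\sum\pi_Q^2a_Q^2$. □

To finish the proof of the theorem, let $K_4\ge\max(4K_2,c_2^{-1/2})$ be a large constant. Put $r=\rho_{K_4n}(h_0)$ and

$$\pi_Q=\min\Big\{1,\frac{v_Q}{r\sinh^2(K_4a_Q)}\Big\}.$$

By (2.2),

$$r=\nu(h_0=0)+\sum_Q\pi_Qv_Q,\qquad\sum_Q\pi_Q^2\sinh^2(K_4a_Q)\le1.\tag{5.6}$$

We bound four parts of the expression for $r$.

*The zero set.* Take $j\ge j_1$ so large that $a_j\le\delta$ and $2^{jd}a_j^2\le c_2$. Use the sets $B_Q=Q\cap\{h_0=0\}$ and probabilities one, on the residue class of $\mathcal D_j$ that carries most of the zero set. Lemmas 5.2 and 5.3 give $\nu(h_0=0)\le KE_0\widehat R$.

*Levels $j\ge j_1$ with $a_j\le\delta$.* Choose the best residue class at each level and discard the very fine levels. This gives a sparse family that carries a fraction $\Lambda^{-d}/2$ of $\sum\pi_Qv_Q$ over these levels. By (5.6), $\sum\pi_Q^2a_Q^2\le K_4^{-2}\le c_2$. The two lemmas, with $B_Q=Q\cap S_j$ for $Q\in\mathcal D_j$, bound this part by $KE_0\widehat R$.

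*Levels $j\ge j_1$ with $a_j>\delta$.* Put $b_j^2=\sum_{Q\in\mathcal D_j}v_Q^2$. By (5.6), level $j$ contributes at most $b_j/\sinh(K_4a_j)$. If $b_j>0$, choose a sparse family in $\mathcal D_j$ on which $\tilde b^2:=\sum v_Q^2\ge\Lambda^{-d}b_j^2$. On this family use $B_Q=Q\cap S_j$ and the probabilities

$$\tilde\pi_Q=(\eta/2)^{1/2}e^{-K_2a_j}v_Q/\tilde b .$$

The matrix $G$ is now diagonal, so

$$Ee^{2Z}\le\prod_Q\big(1+\tilde\pi_Q^2e^{2K_2a_j}\big)\le e^{\eta/2}\le1+\eta.$$

Lemma 5.2 gives $b_j\le Ke^{3K_2a_j}E_0\widehat R$. Together these levels contribute at most

$$KE_0\widehat R\sum_{j:a_j>\delta}\frac{e^{3K_2a_j}}{\sinh(K_4a_j)}\le KE_0\widehat R .$$

*Levels $j<j_1$.* Since $\sum_jb_j\le1$, these contribute at most $1/\sinh(K_4a_{j_1})$. This is at most $e^{-n}$ for large $K_4$.

Altogether $\rho_{K_4n}(h_0)\le KE_0\widehat R+e^{-n}$. □
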